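\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\setlist[enumerate,1]{label=(\alph*)}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\se}{\widehat{\mathrm{se}}}

\begin{document}
\title{External-Model-Assisted Inference in High-Dimensional Regression
without a Bias Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider inference on one regression coefficient from $n$ labelled rows,
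$N$ unlabelled rows and an external model. Zhang, Ye and Li (2026) prove a
central limit theorem for a debiased estimator fitted to labelled and
pseudo-labelled data. It requires a sparse coefficient vector and an
imputation bias of smaller order than $n^{-1/2}$, and its intervals lose
coverage when the second requirement fails. We construct a weighted version
of the stacked estimator that is asymptotically normal for every external
model. Besides an arbitrarily chosen sparse block, the design may contain an
unstructured block of dimension up to any fixed fraction of $n+N$. On that
block the coefficients may be dense, the truth and the predictor non-linear,
and the unlabelled covariates shifted. For independent-component designs we
obtain the limiting variance in closed form, as a function of the accuracy of
the model and the size of the unlabelled sample. A minimax lower bound with
the same constant shows that no interval is shorter in the worst case, even if
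the accuracy is known in advance.
\end{abstract}

\textit{Keywords:} debiased Lasso, high-dimensional inference, minimax
efficiency, prediction-powered inference, proportional asymptotics,
semi-supervised learning.

\section{Introduction}

Labels are often the expensive part of a regression study. Covariates can be
collected on many further units, and a model fitted elsewhere will return a
prediction for each of them. Nothing certifies these predictions, so an
interval that uses them should keep its level when they are wrong. We ask how
short such an interval can be.

Prediction-powered inference \citep{ppi} protects the level by subtracting an
estimate of the prediction error. \citet{zyl}, henceforth ZYL, point out that
with a linear predictor this returns ordinary least squares. Their estimator,
DEAL, stacks pseudo-labelled rows under the labelled ones and debiases the
resulting Lasso. Their main result, Theorem~2, is a central limit theorem (CLT)
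under four conditions: (i)~the imputation bias is $o(n^{-1/2})$; (ii)~the
debiasing remainder is negligible, which forces $s\log p=o(\sqrt n)$ for the
sparsity $s$; (iii)~the variance stabilises; and (iv)~a Lindeberg condition
holds. The reduction in variance rests on~(i). We show in
Section~\ref{sec:motivation} that an external error of order $n^{-1/2}$ can
bring coverage arbitrarily close to zero.

Stacking does offer a gain that survives without~(i). Adjusting for $d$
covariates about which nothing is assumed costs least squares $d$ of its $n$
observations. An external model and unlabelled rows, used together, recover
part of this loss. Suppose that $d/n\to\phi$ and $N/n\to\kappa$, with
$0<\phi<1+\kappa$. For $c\ge0$ let $\psi(c)$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:psi}
 1-\psi+\kappa\,\frac{1-\psi}{1+c\psi}=\phi ,
\end{equation}
and put
\begin{equation}\label{eq:v}
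 v(\sigma,a):=\sigma^2\Big/\psi\Bigl(\frac{(1+\kappa)\,a^2}{\phi\,\sigma^2}\Bigr).
\end{equation}
We show that the optimal variance for coordinate $j$ is
$\Omega_{jj}\,v(\sigma,a)/n$. Here $\sigma$ is the noise level, $a$ is the
root-mean-square error of the external model on the $d$ covariates, and
$\Omega$ is the precision matrix. The effective sample size is therefore
$n\psi$ instead of $n-d$, and it remains of order $n$ when $d>n$.

Three lines of work bear on this result. The first is the debiased Lasso
\citep{zz,vdg,jm}, whose sparsity requirement was shown by \citet{caiguo} to be
unavoidable for an unknown design. Semi-supervised versions include those of
\citet{ying} and \citet{chenzhang}. The latter allow dense coefficients, and
then obtain normality when the precision row has $o(\sqrt{n+N}/\log p)$
non-zero entries. The second is regression in proportional dimension. With
known covariance, \citet{dicker} proves that ridge regression is asymptotically
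minimax for the whole vector, and \citet{bz} prove normality of debiased
estimators. With unknown covariance and no unlabelled data, \citet{lu} shows
that the root-$n$ rate is lost once $p/n$ exceeds one. The third, and closest,
combines proportional dimension with finitely many unlabelled rows, for
Gaussian designs. \citet{cad} prove consistency of a debiased estimator when
the rows outnumber the covariates, and leave confidence intervals to future
work. \citet{wj}, building on \citet{hj}, give upper and lower bounds on the
power of a conditional randomisation test with one particular statistic. To our
knowledge the optimal variance in this setting has not been determined, with or
without an external model.

Our contributions are threefold. First, we prove a CLT with no condition on the
external model and no analogue of (i), (iii) or~(iv) (Theorem~\ref{thm:clt}).
Its assumptions contain those of ZYL as a special case, and sparsity is needed
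only outside a block whose dimension may exceed $n$. Second, we identify the
variance as \eqref{eq:v}, without Gaussianity and without knowledge of $a$ or
$\sigma$ (Theorem~\ref{thm:var}). Third, we prove that this variance cannot be
improved (Theorem~\ref{thm:lower}). The estimator differs from DEAL, as it must
by Proposition~\ref{prop:fail}. It uses no tuning sample and no sample
splitting.

Section~\ref{sec:setup} states the problem and Section~\ref{sec:method} the
estimator. Section~\ref{sec:theory} gives the limit theory,
Section~\ref{sec:compare} the lower bound and comparisons, and
Section~\ref{sec:discussion} a discussion. Proofs are in the supplementary
material.

\section{Problem setup and assumptions}\label{sec:setup}

\subsection{Motivation}\label{sec:motivation}

In the benchmark of ZYL's Corollary~1, the influence function of DEAL is that
of the debiased Lasso multiplied by $\sqrt G$, where
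$G=\{(1+t_0\kappa)/(1+\kappa)\}^2$ and $t_0$ is their limiting shrinkage level.
For $G<1$ this is superefficiency of Hodges type, and it has the usual
consequence \citep[Chapter~8]{vdv}. Write $z=\Phi^{-1}(1-\alpha/2)$.

\begin{proposition}[Loss of coverage without the bias condition]\label{prop:fail}
Let the covariates be $N(0,I_p)$ and the noise $N(0,1)$. Let $b$ be a
deterministic external estimator, and let $\tilde\beta_j$ be any statistic using
$O(n)$ labels such that, when $\beta^\star=b$,
\[
 \sqrt n(\tilde\beta_j-b_j)=\sqrt{G/n}\sum_{i\le n}X_{ij}\varepsilon_i+\op(1),
 \qquad 0<G<1 .
\]
When $\beta^\star=b+xe_j/\sqrt n$, the coverage of
$\tilde\beta_j\pm z\sqrt{G/n}$ tends to $\Phi(x'+z)-\Phi(x'-z)$, where
$x'=x(G^{-1/2}-1)$. This limit vanishes as $|x|\to\infty$.
\end{proposition}

For example, with $N=n$ and $t_0=0$, an external error of two standard errors
reduces a nominal $95\%$ to $48\%$.

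\subsection{Data structure and parameter of interest}

Put $m=n+N$, and list the labelled rows first. Fix a coordinate $j$ and a set
$D\subset\{1,\dots,p\}\setminus\{j\}$ of size $d$, chosen independently of the
data. It may be empty, it may be the set of other variables used by the
external model, or it may contain every variable but $j$. The columns in $D$
form the \emph{free block} $Z=(Z_0;\tilde Z)\in\R^{m\times d}$, with rows $z_i$.
The others form the \emph{sparse block} $U=(U_0;\tilde U)$. The subscript $0$
marks labelled rows. The model is
\begin{equation}\label{eq:model}
 y=U_0\zeta^\star+g+\varepsilon,\qquad U=Z\Gamma+V,
\end{equation}
and the target is $\beta^\star_j:=\zeta^\star_j$. In the linear model
$g=Z_0\beta^\star_D$. In general $g_i$ is an unknown function of $z_i$ and of
any auxiliary variables attached to unit $i$. For identically distributed
labelled rows, $\beta_j^\star$ is then the $j$th coefficient of the best linear
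approximation.

The external model enters through a vector $f\in\R^n$, where $f_i$ is an
arbitrary function of $z_i$ and the auxiliary variables of unit $i$. An external
coefficient vector $b$ gives $f=Z_0b_D$. A model trained on independent data is
handled by conditioning on it. When $D=\emptyset$ we set $g=f=0$.

\subsection{High-dimensional regime and sparsity}

As in ZYL, $n,p\to\infty$ and $N/n\to\kappa\in[0,\infty)$. All parameters may
change with $n$, except for a constant $C_0\ge1$. Write $\ell=\log p$.

\begin{assumption}[Sparse block and noise]\label{ass:design}
The three objects $V$, $\varepsilon$ and $(Z,g,f)$ are independent. The rows of
$V$ are i.i.d.\ and centred, with sub-Gaussian norm at most $C_0$ and covariance
$\Sigma_V\succeq I/C_0$. Each entry of $Z\Gamma$ has sub-Gaussian norm at most
$C_0$. The $\varepsilon_i$ are i.i.d.\ and centred, with variance
$\sigma^2\ge1/C_0$ and $\E\varepsilon_i^4\le C_0$.
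\end{assumption}

We put $\Omega_{jj}=(\Sigma_V^{-1})_{jj}$. By block inversion this is also the
$j$th diagonal entry of the full precision matrix. The decomposition of $U$ in
\eqref{eq:model} is automatic for Gaussian designs and vacuous for
$D=\emptyset$.

\begin{assumption}[Free block]\label{ass:free}
The units $(z_i,g_i,f_i)$, $i\le n$, and $z_i$, $i>n$, are independent, and
$\E g_i^4\le C_0$. If $d>0$, then in some unknown basis of $\R^d$ we have
$\E(z_i^\top x)^4\le C_0\norm x_2^4$ for all $i$ and $x$, and, with probability
tending to one,
\[
 \min_{i\le m}\lambda_{\min}\Bigl(\sum_{k\ne i}z_kz_k^\top\Bigr)\ge m/C_0 .
\]
\end{assumption}

Since the basis is unknown, the covariance of the free block may have any
condition number. The rows need not be identically distributed, and nothing is
asked of the size or accuracy of $f$.

\begin{assumption}[Sparsity and debiasing direction]\label{ass:sparse}
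We have $\norm{\zeta^\star}_0\le s$, where $s\ge1$ and $s\ell=o(\sqrt n)$. There
is a deterministic $w^\circ$ with $\norm{w^\circ}_1\le C_0$ such that:
\begin{enumerate}
\item if $D=\emptyset$, then
$\norm{\Sigma_Vw^\circ-e_j}_\infty\le C_0\sqrt{\ell/n}$ and
$\norm{\Sigma_Vw^\circ-e_j}_2\to0$;
\item if $D\ne\emptyset$, then $w^\circ=\Sigma_V^{-1}e_j$ and
$\norm{w^\circ}_0\le s$.
\end{enumerate}
\end{assumption}

Part (b) is the row sparsity that ZYL use to identify their variance, imposed
here only outside $D$. If $D$ contains every variable but $j$, one may take
$s=1$ whatever the coefficients and the covariance.

\begin{remark}[The assumptions of ZYL are a special case]\label{rem:zyl}
Take $D=\emptyset$. Their Assumption~1 gives our Assumption~\ref{ass:design},
and their condition~(ii) gives $s\ell=o(\sqrt n)$. By their Assumption~6, there
is an event of positive probability on which row $j$ of their matrix $M_1$ is
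feasible and bounded in $\ell_1$, and
$\norm{\hat\Sigma_0-\Sigma}_{\max}\le C\sqrt{\ell/n}$. Let $w^\circ$ be that row
at one point of this event. Then
$\norm{\Sigma w^\circ-e_j}_\infty\le C\sqrt{\ell/n}$. Their row-sum bound on
$\Sigma$ gives $\norm{\Sigma w^\circ-e_j}_1\le C$, so the $\ell_2$ norm tends to
zero.
\end{remark}

\section{The debiased weighted stack}\label{sec:method}

\subsection{The weighted stack}

For $c\ge0$ and $r\in\R^n$, put $\omega=1/(1+c)$ and define
\begin{equation}\label{eq:stack}
 \hat\delta=\argmin_{\delta\in\R^d}
 \bigl\{\norm{r-Z_0\delta}_2^2+\omega\norm{\tilde Z\delta}_2^2\bigr\},
 \qquad
 B_cr:=\frac1{\nu_c}\binom{r-Z_0\hat\delta}{-\omega\tilde Z\hat\delta}.
\end{equation}
Here $\nu_c=n-\tr(Z_0M^{-1}Z_0^\top)$, with
$M=Z_0^\top Z_0+\omega\tilde Z^\top\tilde Z$, counts the residual degrees of
freedom on the labelled rows. Thus $B_c$ is an $m\times n$ matrix that depends
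only on $Z$. For $d=0$ it is $n^{-1}(I_n;0)$.

If $r$ is a response minus $Z_0b_D$, then \eqref{eq:stack} is least squares on
the labelled rows stacked over the pseudo-labels $\tilde Zb_D$, the latter with
weight $\omega$. The final correction will be divided by $\nu_c$, whereas DEAL
divides by $n+N$. This normalisation keeps the error of the external model out
of the centre of the interval.

\subsection{Algorithmic pipeline}

Let $A$ be a sufficiently large constant, $\lambda=A\sqrt{\ell/n}$ and
$\mathcal T=[0,A]\times[-A,A]$.

\emph{Stage 1 (sparse block).} With $\hat\Sigma=U^\top B_0U_0$, compute
\[
 \hat\zeta\in\argmin\{\norm\zeta_1:\norm{U^\top B_0y-\hat\Sigma\zeta}_\infty\le\lambda\},
 \quad
 \hat w\in\argmin\{\norm w_1:\norm{e_j-\hat\Sigma w}_\infty\le\lambda\}.
\]
These are programmes of the type introduced by \citet{ct} and \citet{clime}.

\emph{Stage 2 (stacked residuals).} Put $\bar f=\sqrt n f/\norm f_2$ if $f\neq0$
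and $\norm f_\infty\le n^{-1/8}\norm f_2$, and $\bar f=0$ otherwise. For
$\theta=(c,t)\in\mathcal T$, let
\[
 \hat\xi_\theta=B_c(y-U_0\hat\zeta-t\bar f).
\]
The parameter $t$ rescales the model, and $t=0$ discards it.

\emph{Stage 3 (bias-aware weights).} Let $\hat\pi$ be the probability measure on
$\mathcal T$ with density proportional to
$\exp(-\sqrt{n\ell}\,\norm{\hat\xi_\theta}_2)$, and put
$\hat\xi=\int\hat\xi_\theta\,\hat\pi(d\theta)$.

\emph{Stage 4 (final debiasing).} Report
\begin{equation}\label{eq:est}
 \check\beta_j=\hat\zeta_j+\hat w^\top U^\top\hat\xi,
 \qquad \se=\hat w_j^{1/2}\norm{\hat\xi}_2 .
\end{equation}
All stages are well defined with probability tending to one.

Stage 3 favours the values of $\theta$ that give short intervals. It is an
exponentially weighted average, as in \citet{lb}. We use such weights for their
stability under perturbation, the property exploited by \citet{mt}. It allows
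the same labels to serve for tuning and for inference.

\section{Asymptotic theory}\label{sec:theory}

\subsection{CLT for the final debiased estimator}

\begin{theorem}[CLT for every external model]\label{thm:clt}
Under Assumptions~\ref{ass:design}--\ref{ass:sparse},
\[
 (\check\beta_j-\beta_j^\star)/\se\;\Rightarrow\;N(0,1),
\]
and
\begin{equation}\label{eq:oracle}
 \sigma^2\Omega_{jj}-\op(1)\le n\,\se^2
 \le\min_{\theta\in\mathcal T}n\hat w_j\norm{\hat\xi_\theta}_2^2+\op(1)=\Op(1).
\end{equation}
If $D=\emptyset$, then $n\,\se^2=\sigma^2\Omega_{jj}+\op(1)$.
\end{theorem}

The conclusion holds along every sequence of external models, so the coverage
of $\check\beta_j\pm z\,\se$ tends to $1-\alpha$ uniformly over them. By
\eqref{eq:oracle}, the interval is asymptotically no longer than that of any
fixed $\theta$, including those that ignore the model.

For $D=\emptyset$, \eqref{eq:est} is an ordinary debiased estimator, and its
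normality is essentially the result of \citet{jm}. The new case is
$D\ne\emptyset$. There the coefficients of the free block cannot be estimated
consistently, and their error contributes to the variance. The proof conditions
on this error and uses the randomness of $V$, in the spirit of conditional
randomisation tests \citep{cfjl,hj}.

\subsection{Efficiency and variance identification}

\begin{assumption}[Independent components, no shift]\label{ass:ic}
We have $d/n\to\phi\in(0,1+\kappa)$ and $Z=\bar Z\Sigma_Z^{1/2}$. The matrix
$\Sigma_Z\succ0$ is arbitrary, and the entries of $\bar Z$ are i.i.d.\ with mean
zero, variance one and bounded sub-Gaussian norm. The labelled units are
identically distributed.
\end{assumption}

This implies the conditions on $Z$ in Assumption~\ref{ass:free}; see
\eqref{eq:rv}. Write $\norm x_{\Sigma}^2=x^\top\Sigma x$. The constant $A$ may
now depend on $\phi$.

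\begin{theorem}[Limiting variance]\label{thm:var}
Let Assumptions~\ref{ass:design}--\ref{ass:ic} hold.
\begin{enumerate}
\item If $g=Z_0\beta_D^\star$ and $f=Z_0b_D$, with $b$ arbitrary, then
\[
 n\,\se^2=\Omega_{jj}\,v(\sigma,a_*)+\op(1),\qquad
 a_*:=\min_{t\in\R}\norm{\beta_D^\star-tb_D}_{\Sigma_Z}.
\]
\item For general $g$ and $f$, suppose that $\E f_1^2=1$ and $\E f_1^4=O(1)$. Let
$a_t^2$ be the second moment of the linear projection of $g_1-tf_1$ on $z_1$,
and let $\sigma_t^2=\sigma^2+\E(g_1-tf_1)^2-a_t^2$. Then
\[
 n\,\se^2\le\Omega_{jj}\min_{|t|\le C_0}v(\sigma_t,a_t)+\op(1).
\]
\end{enumerate}
\end{theorem}

Part (b) contains both of the channels distinguished by ZYL. The linear part of
the model lowers $a_t$, and its non-linear part can lower $\sigma_t$. In part
(a), the best weight for a pseudo-labelled row is
$\phi\sigma^2/\{\phi\sigma^2+(1+\kappa)a_*^2\}$.

The left side of \eqref{eq:psi} decreases in $\psi$ and does not increase in
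$c$. Hence $\psi(c)$ is non-increasing, from $\psi(0)=1-\phi/(1+\kappa)$ to the
limit $(1-\phi)_+$. For $\kappa=0$ it equals the least-squares value $1-\phi$
throughout. For $\kappa>0$ it is strictly larger than $(1-\phi)_+$.
Table~\ref{tab:psi} gives some values. At $\phi=0.9$ and $\kappa=9$, an accurate
model shortens the least-squares interval by a factor of three.

\begin{table}[ht]
\centering
\caption{\textit{Effective fraction $\psi$ of the labelled sample at
$\kappa=9$.} The entries are computed from \eqref{eq:psi} and \eqref{eq:v}.}
\label{tab:psi}
\begin{tabular}{lccccc}
\toprule
 & $a/\sigma=0$ & $0.5$ & $1$ & $2$ & Least squares\\
\midrule
$\phi=0.5$ & 0.95 & 0.82 & 0.69 & 0.58 & 0.50\\
$\phi=0.9$ & 0.91 & 0.77 & 0.59 & 0.39 & 0.10\\
$\phi=2$   & 0.80 & 0.66 & 0.46 & 0.23 & undefined\\
\bottomrule
\end{tabular}
\end{table}

\section{Comparison and robustness}\label{sec:compare}

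\subsection{Comparison with every other procedure}

Fix $\sigma>0$ and any external vector $b$ supported on $D\cup\{j\}$. Let
$\Theta_n(a)$ consist of the linear models with i.i.d.\ $N(0,\Sigma)$ rows and
$N(0,\sigma^2)$ noise that satisfy the following. The covariance has
$\Sigma_V=I$ and $\Sigma_{kk}\le2$ for $k\notin D$. The vector $\beta^\star$ is
supported on $D\cup\{j\}$. Finally,
\[
 \norm{b_D}_{\Sigma_Z}\le1,\qquad
 \norm{\beta^\star-b}_\Sigma\le a,\qquad
 \norm{\beta_D^\star-b_D}_{\Sigma_Z}\le a .
\]
In this class $\Omega_{jj}=1$. For $D=\emptyset$ set $v(\sigma,a)=\sigma^2$.

\begin{theorem}[Sharp lower bound]\label{thm:lower}
Suppose that $D=\emptyset$ or $d/n\to\phi\in(0,1+\kappa)$. Let $a_n$ be bounded
with $\sqrt n\,a_n\to\infty$, and put $s_n^2=v(\sigma,a_n)/n$. For every
sequence of confidence sets $I_n$, with Lebesgue measure $|I_n|$,
\begin{equation}\label{eq:lower}
 \inf_{\Theta_n(a_n)}\Pr(\beta_j^\star\in I_n)
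 \le\sup_{\Theta_n(a_n)}\E\Bigl[2\Phi\Bigl(\frac{|I_n|}{2s_n}\Bigr)-1\Bigr]+o(1).
\end{equation}
In particular, coverage $1-\alpha-o(1)$ over $\Theta_n(a_n)$ forces
$\sup_{\Theta_n(a_n)}\E|I_n|\ge\{2z-o(1)\}s_n$.
\end{theorem}

When $\ell=o(\sqrt n)$, the class $\Theta_n(a_n)$ satisfies our assumptions, and
$a_*\le a_n$ on it. By Theorems~\ref{thm:clt} and~\ref{thm:var}, our interval
has uniform asymptotic level $1-\alpha$ and length at most
$\{2z+\op(1)\}s_n$. It therefore attains \eqref{eq:lower}. The competitor $I_n$
may know $a_n$ and $\sigma$, and need only cover when the model is accurate. To
first order, nothing is lost by adapting to the accuracy or by insisting on
validity for all models.

The theorem also shows why neither resource suffices alone. With $\kappa=0$, a
model whose error is of larger order than $n^{-1/2}$ cannot improve on least
squares in the worst case. With $\kappa>0$, the improvement disappears as $a$
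grows. For $D=\emptyset$ the bound is the debiased-Lasso variance, so a factor
$G<1$ is not available uniformly over such errors.

The lower bound uses the reduction by the triangular group employed by
\citet{gk} for the $R^2$ test. We construct a prior, not depending on the
design, that reproduces the design-dependent $g$-prior of \citet{zellner}. The
problem then reduces to estimating one Gaussian mean.

\begin{remark}[Equal weights]
By \eqref{eq:quad}, using $c=0$ in part (a) of Theorem~\ref{thm:var} would
replace $v(\sigma,a_*)$ by
$\{\sigma^2+a_*^2\kappa/(1+\kappa)\}/\{1-\phi/(1+\kappa)\}$. This agrees with the
effect size in Conjecture~1 of \citet{wj} for the marginal-covariance statistic.
Unlike $v$, it exceeds the least-squares variance when $a_*$ is large.
\end{remark}

\subsection{Scope of the guarantees}

Theorem~\ref{thm:clt} allows a non-linear truth, a non-linear predictor and
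covariate shift simultaneously, at bounded $\kappa$. All three must act through
the free block or the auxiliary variables, since the relation $U=Z\Gamma+V$ has
to hold in both samples. The closed form of Theorem~\ref{thm:var} is not claimed
under shift.

Theorem~\ref{thm:lower} is a worst-case statement, and the worst case ranges
over all covariances of the free block. Knowledge of that covariance, such as a
bound on its condition number, may permit shorter intervals. Expected length at
one chosen parameter value can also be traded against length elsewhere
\citep{pratt}. We make no optimality claim for non-linear predictors.

\section{Discussion}\label{sec:discussion}

Pseudo-labels cannot remove the noise in the labels. What they can reduce is the
cost of adjusting for many covariates, and \eqref{eq:v} measures that reduction
exactly. In this form the accuracy of the external model governs the length of
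the interval and has no first-order effect on its level. Two questions remain
open: how to choose the free block from the labelled data themselves, and
whether the same guarantees hold when the sparse block depends non-linearly on
the free block.

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Notation}

Constants $C$ do not depend on $n$ and may change between occurrences. Let $H$
be the orthogonal projection of $\R^m$ on the column space of $Z$, and put
\[
 J=(I_n\ \ 0),\qquad H_0=JHJ^\top,\qquad Q=I_n-H_0,\qquad W_c=(I_n+cH_0)^{-1}.
\]
The last three matrices commute and have spectra in $[0,1]$. Put
$\mu=g+\varepsilon$ and $\mathcal G=\sigma(Z,g,f,\varepsilon)$. Stages 2 and 3
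have the $\mathcal G$-measurable counterparts
\[
 \xi_\theta=B_c(\mu-t\bar f),\qquad
 \pi(d\theta)\propto e^{-\sqrt{n\ell}\,\norm{\xi_\theta}_2}d\theta,\qquad
 \xi=\int\xi_\theta\,\pi(d\theta).
\]
The matrices $B_c$ do not change under a change of basis in the free block. We
therefore work in the basis of Assumption~\ref{ass:free}, and take $\Sigma_Z=I$
under Assumption~\ref{ass:ic}.

\section{Proofs}

\subsection{Proofs for Sections~\ref{sec:setup} and~\ref{sec:method}}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Under $\beta^\star=b$, the log-likelihood ratio of the alternative is
$xn^{-1/2}\sum X_{ij}\varepsilon_i-x^2(2n)^{-1}\sum X_{ij}^2$, with sums over all
labelled rows. Pass to any subsequence along which their number divided by $n$
converges. The log-likelihood ratio and $\sqrt n(\tilde\beta_j-b_j)$ are then
jointly asymptotically normal with covariance $x\sqrt G$. By Le Cam's third
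lemma, $\sqrt n(\tilde\beta_j-\beta_j^\star)\Rightarrow N(x\sqrt G-x,\,G)$ under
the alternative. The coverage follows.
\end{proof}

\begin{lemma}[Algebra of the stack]\label{lem:alg}
If $Z$ has full column rank, then $\nu_cB_c=(I-H)J^\top W_c$ and
$QW_c=I-Z_0M^{-1}Z_0^\top$. Consequently
\[
 \nu_c=\tr(QW_c),\quad Z^\top B_c=0,\quad JB_c=QW_c/\nu_c,\quad
 B_c^\top B_{c'}=W_cQW_{c'}/(\nu_c\nu_{c'}).
\]
\end{lemma}

\begin{proof}
Let $\varrho=\nu_cB_cr$ and $x=r-(1-\omega)Z_0\hat\delta$. Then
$\varrho=J^\top x-\omega Z\hat\delta$, and the normal equations say that
$Z^\top\varrho=0$. Hence $\varrho=(I-H)J^\top x$ and
$\omega Z_0\hat\delta=H_0x$. The second identity gives $r=x+cH_0x$, that is,
$x=W_cr$. The first $n$ entries of $\varrho$ equal both $QW_cr$ and
$r-Z_0M^{-1}Z_0^\top r$.
\end{proof}

We shall also use the leave-one-out identities for weighted least squares. Put
$\omega_i=1$ for $i\le n$, and $\omega_i=\omega$, $r_i=0$ for $i>n$. Let
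$M_{(i)}$ and $\delta_{(i)}$ be $M$ and $\hat\delta$ computed without row $i$,
and let $q_i=z_i^\top M_{(i)}^{-1}z_i$. The Sherman--Morrison formula gives
\begin{equation}\label{eq:loo}
 \varrho_i=\omega_i(r_i-z_i^\top\hat\delta)
 =\frac{\omega_i(r_i-z_i^\top\delta_{(i)})}{1+\omega_iq_i},
 \qquad \hat\delta-\delta_{(i)}=M_{(i)}^{-1}z_i\varrho_i .
\end{equation}
Moreover $\delta_{(i)}^\top M_{(i)}\delta_{(i)}\le\norm r_2^2$. These facts
remain true if $\norm\delta_2^2$ is added to the criterion in \eqref{eq:stack}
and $I_d$ to $M$.

\subsection{Proofs for Section~\ref{sec:theory}: the central limit theorem}

Let $\mathcal E\in\mathcal G$ be the event on which the eigenvalue bound of
Assumption~\ref{ass:free} holds and
\[
 \frac1n\sum_{i\le n}\norm{z_i}_2^2\le Cm,\qquad
 \norm g_2+\norm\varepsilon_2+\max_l\norm{Z_0\Gamma e_l}_2\le C\sqrt n .
\]
By the inequalities of Chebyshev and Bernstein, $\Pr(\mathcal E)\to1$. On
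$\mathcal E$,
\[
 Q_{ii}=\Bigl\{1+z_i^\top\Bigl(\sum_{k\ne i}z_kz_k^\top\Bigr)^{-1}z_i\Bigr\}^{-1}
 \ge(1+C_0\norm{z_i}_2^2/m)^{-1},
\]
so $\tr Q\ge n/C$ by Jensen's inequality. Since $\nu_c\ge\tr Q/(1+c)$ and
$\norm{W_c-W_{c'}}_{\rm op}\le|c-c'|$, we have on $\mathcal E$, throughout
$\mathcal T$,
\begin{equation}\label{eq:lip}
 \norm{B_c}_{\rm op}\le C/n,\qquad \sqrt n\norm{\xi_\theta}_2\le C,\qquad
 \sqrt n\norm{\xi_\theta-\xi_{\theta'}}_2\le C\norm{\theta-\theta'}_2 .
\end{equation}

\begin{lemma}[The averaged residual]\label{lem:xi}
We have $\sqrt n\norm\xi_\infty=\op(1)$ and
\[
 \sigma-\op(1)\le\sqrt n\norm\xi_2\le\min_{\theta}\sqrt n\norm{\xi_\theta}_2+\op(1).
\]
\end{lemma}

\begin{proof}
We work on $\mathcal E$. For random functions on $\mathcal T$ with a common
Lipschitz constant, pointwise convergence in probability implies uniform
convergence in probability. We use this twice.

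\emph{Step 1 (no dominant entry).} Fix $c$, and take $r=\mu$ or $r=f$ in
\eqref{eq:loo}, with $\delta_{(i)}=0$ if $M_{(i)}$ is singular. The vector
$\delta_{(i)}$ is independent of $z_i$. Summing fourth moments over $i$ gives
$|z_i^\top\delta_{(i)}|\le\Op(m^{1/4})\norm{\delta_{(i)}}_2$ simultaneously for
all $i$. Also $\norm{\delta_{(i)}}_2\le C\norm r_2/\sqrt m$. Therefore
\[
 \norm{\nu_cB_cr}_\infty\le\norm r_\infty+\Op(n^{-1/4})\norm r_2 .
\]
By homogeneity this also holds for $r=\bar f$. Since
$\norm\mu_\infty=\Op(n^{1/4})$ and $\norm{\bar f}_\infty\le n^{3/8}$, we obtain
$\sqrt n\norm{\xi_\theta}_\infty=\op(1)$ for each $\theta$. By \eqref{eq:lip}
this holds uniformly, and hence for $\xi$.

\emph{Step 2 (lower bound).} Given $(Z,g,f)$ with $\tr Q\ge n/C$ and
$\norm g_2\le C\sqrt n$, the variable
\[
 \varepsilon^\top J\xi_\theta
 =\nu_c^{-1}\varepsilon^\top QW_c(\varepsilon+g-t\bar f)
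\]
has mean $\sigma^2$ and variance $O(1/n)$. It is Lipschitz in $\theta$ on
$\mathcal E$. Hence $\varepsilon^\top J\xi=\sigma^2+\op(1)$. Now apply the
Cauchy--Schwarz inequality and $\norm\varepsilon_2^2/n=\sigma^2+\op(1)$.

\emph{Step 3 (upper bound).} Let $F(\theta)=\sqrt n\norm{\xi_\theta}_2$. For
small $\eta>0$, the set $\{F\le\min F+\eta\}$ has area at least $\eta^2/C$. Thus
$\pi\{F>\min F+2\eta\}\le C\eta^{-2}e^{-\eta\sqrt\ell}\to0$. As $F$ is bounded,
$\sqrt n\norm\xi_2\le\int F\,d\pi\le\min F+o(1)$.
\end{proof}

\begin{lemma}[The sparse block]\label{lem:pilot}
Let $\norm\cdot_*$ denote the $L^\ell$ norm conditional on $\mathcal G$. On
$\mathcal E$, for $\mathcal G$-measurable $x\in\R^m$ and $c\in[0,A]$,
\begin{equation}\label{eq:conc}
 \bigl\|\norm{V^\top x}_\infty\bigr\|_*\le C\sqrt\ell\,\norm x_2,\qquad
 \bigl\|\norm{U^\top B_cU_0-\Sigma_V}_{\max}\bigr\|_*\le C\sqrt{\ell/n}.
\end{equation}
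With probability tending to one, $\norm{\hat\zeta-\zeta^\star}_1\le Cs\lambda$,
$\norm{\hat w}_1\le C_0$ and $\norm{\Sigma_V\hat w-e_j}_\infty\le C\lambda$. If
$D\ne\emptyset$, also $\norm{\hat w-w^\circ}_1\le Cs\lambda$. In both cases
$\hat w_j=\Omega_{jj}+\op(1)$.
\end{lemma}

\begin{proof}
A maximum over at most $p^2$ variables multiplies an $L^\ell$ bound by at most
$p^{2/\ell}=e^2$, so it suffices to bound single entries. The first inequality
in \eqref{eq:conc} is then the moment bound for sub-Gaussian sums.

For the second, Lemma~\ref{lem:alg} gives
$U^\top B_cU_0=V^\top B_cZ_0\Gamma+V^\top BV$, where $B=B_cJ$ has trace one and
norm at most $C/n$. The first summand is covered by the first inequality. Entry
$(k,l)$ of the second is $\sum_{i,i'}B_{ii'}V_{ik}V_{i'l}$. Its diagonal part
has mean $(\Sigma_V)_{kl}$, and deviates from it by at most $C\sqrt{\ell/n}$ in
$L^\ell$ by Bernstein's inequality. Its off-diagonal part is four times the
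average, over all subsets $S\subset\{1,\dots,m\}$, of
$\sum_{i\in S,i'\notin S}B_{ii'}V_{ik}V_{i'l}$. Conditioning on the rows outside
$S$ bounds the $L^\ell$ norm of this sum by
$C\sqrt\ell\,n^{-1}\bigl\|\norm{Ve_l}_2\bigr\|_*\le C\sqrt{\ell/n}$.

By Markov's inequality, a variable exceeds $e$ times its $L^\ell$ norm with
probability at most $1/p$. The constants at $c=0$ do not depend on $A$, and
$U^\top B_0y-\hat\Sigma\zeta^\star=V^\top B_0\mu$. So for large $A$, with
probability tending to one, $\norm{\hat\Sigma-\Sigma_V}_{\max}\le\lambda$ and
both $\zeta^\star$ and $w^\circ$ are feasible in Stage~1. The two bounds on
$\hat w$ follow.

For $h=\hat\zeta-\zeta^\star$, minimality gives
$\norm h_1\le2\sqrt s\norm h_2$, and feasibility gives
$\norm{\hat\Sigma h}_\infty\le2\lambda$. Hence
\[
 \frac{\norm h_1^2}{4C_0s}\le h^\top\Sigma_Vh\le2\lambda\norm h_1+\lambda\norm h_1^2 .
\]
Since $s\lambda\to0$, this yields $\norm h_1\le Cs\lambda$. The same argument
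applies to $\hat w-w^\circ$ when $D\ne\emptyset$. Finally, both $\hat w_j$ and
$w_j^\circ$ are within $C\lambda$ of $\hat w^\top\Sigma_Vw^\circ$, and
$w_j^\circ-\Omega_{jj}=e_j^\top\Sigma_V^{-1}(\Sigma_Vw^\circ-e_j)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Write $h=\hat\zeta-\zeta^\star$. Note that $1/C\le\Omega_{jj}\le C$.

\emph{Step 1 (stability of the weights).} We have
$\hat\xi_\theta-\xi_\theta=-B_cU_0h$ and
$\norm{U_0h}_2\le\norm h_1\max_l\norm{U_0e_l}_2=\Op(s\sqrt\ell)$. Thus
\[
 \sqrt{n\ell}\,\sup_\theta\norm{\hat\xi_\theta-\xi_\theta}_2
 =\Op(s\ell/\sqrt n)=\op(1).
\]
It follows that
\begin{equation}\label{eq:stable}
 \sup_\theta\Bigl|\frac{d\hat\pi}{d\pi}(\theta)-1\Bigr|=\op(1),\qquad
 \norm{\hat\xi-\xi}_2=\op(n^{-1/2}).
\end{equation}
Lemmas~\ref{lem:xi} and~\ref{lem:pilot} now give \eqref{eq:oracle} and
\begin{equation}\label{eq:se}
 \se^2=\Omega_{jj}\norm\xi_2^2\{1+\op(1)\}.
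\end{equation}

\emph{Step 2 (expansion).} Since $U^\top\xi_\theta=V^\top\xi_\theta$,
\[
 \check\beta_j-\beta_j^\star
 =\hat w^\top V^\top\!\int\xi_\theta\,d\hat\pi
 +\Bigl(e_j^\top-\hat w^\top\!\int U^\top B_cU_0\,d\hat\pi\Bigr)h .
\]
The measure $\pi$ is $\mathcal G$-measurable. By \eqref{eq:conc}, Fubini's
theorem and Markov's inequality,
$\int\norm{U^\top B_cU_0-\Sigma_V}_{\max}\,d\pi=\Op(\lambda)$. By
\eqref{eq:stable} the same holds for $\hat\pi$. Lemma~\ref{lem:pilot} then shows
that the second term is $\Op(s\lambda^2)=\op(n^{-1/2})$.

\emph{Step 3 (the case $D\neq\emptyset$).} In the same way,
$\int\norm{V^\top\xi_\theta}_\infty d\hat\pi=\Op(\lambda)$. Replacing $\hat w$ by
$w^\circ$ in the first term therefore costs $\Op(s\lambda^2)$. Next,
$\int|w^{\circ\top}V^\top\xi_\theta|\,d\pi=\Op(n^{-1/2})$ by a conditional second
moment bound. By \eqref{eq:stable}, replacing $\hat\pi$ by $\pi$ costs
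$\op(n^{-1/2})$. We arrive at
\[
 \check\beta_j-\beta_j^\star=\sum_{i=1}^m\xi_i\,(Vw^\circ)_i+\op(n^{-1/2}).
\]
Given $\mathcal G$, the $(Vw^\circ)_i$ are i.i.d.\ and centred, with variance
$\Omega_{jj}$ and bounded third absolute moment. The Berry--Esseen bound for the
normalised sum is $C\norm\xi_\infty/\norm\xi_2$, which is $\op(1)$ by
Lemma~\ref{lem:xi}. Together with \eqref{eq:se}, this proves the CLT.

\emph{Step 4 (the case $D=\emptyset$).} Here $\xi_\theta=J^\top\varepsilon/n$ for
all $\theta$, so $n\,\se^2=\sigma^2\Omega_{jj}+\op(1)$. The first term in Step~2
is $n^{-1}(U_0\hat w)^\top\varepsilon$, and $U_0\hat w$ is independent of
$\varepsilon$. We have
$\norm{U_0\hat w}_2^2/n=\hat w^\top\hat\Sigma\hat w=\Omega_{jj}+\op(1)$ and
$\norm{U_0\hat w}_\infty=\Op(\sqrt{\log(np)})=\op(\sqrt n)$. The Berry--Esseen
bound conditional on $U$ completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:theory}: the limiting variance}

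Theorem~1.1 of \citet{rv} concerns an $m'\times d$ matrix, $m'\ge d$, with
i.i.d.\ standardised sub-Gaussian entries. It states that the least singular
value is at most $\eta(\sqrt{m'}-\sqrt{d-1})$ with probability at most
$(C\eta)^{m'-d+1}+e^{-m'/C}$. Under Assumption~\ref{ass:ic}, a union bound
therefore gives, for large $n$,
\begin{equation}\label{eq:rv}
 \Pr\Bigl\{\min_{i,k}\lambda_{\min}\Bigl(\sum_{l\ne i,k}z_lz_l^\top\Bigr)<m/C\Bigr\}
 \le e^{-m/C}.
\end{equation}
The next proof uses the leave-one-out method; see, for instance, \citet{ek}.

\begin{lemma}[Deterministic equivalents]\label{lem:de}
Under Assumption~\ref{ass:ic}, let $(z_i,r_i)$, $i\le n$, be i.i.d.\ and
independent of $\tilde Z$, with $\E r_1^4=O(1)$. Put $\delta_*=\E(r_1z_1)$,
$a^2=\norm{\delta_*}_2^2$, $\varsigma^2=\E r_1^2-a^2$ and
$K=\varsigma^2I+a^2(m/d)H_0$. Uniformly in $c,c'\in[0,A]$,
\[
 \nu_c=n\psi(c)+\op(n),\qquad r^\top W_cQW_{c'}r=\tr(W_cQW_{c'}K)+\op(n).
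\]
\end{lemma}

\begin{proof}
Fix $c\ge0$ and write $\psi=\psi(c)$. To make all moments finite, add
$\norm\delta_2^2$ to the criterion in \eqref{eq:stack}, so that $I_d$ is added to
$M$. This changes $Z_0M^{-1}Z_0^\top$ by at most
$\norm{M^{-1}}_{\rm op}=\Op(1/n)$ in operator norm. With up to two rows deleted,
$\norm{M^{-1}}_{\rm op}$ is always at most one, and at most $C/n$ outside the
event in \eqref{eq:rv}. From \eqref{eq:loo}, the bound following it, and the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mom}
 \E\norm{\delta_{(i)}}_2^2\le C,\qquad
 \E\norm{\hat\delta-\delta_{(i)}}_2^2
 \le Cd\,\E\bigl\{\norm{M_{(i)}^{-1}}_{\rm op}^2(1+\norm{\delta_{(i)}}_2^2)\bigr\}
 \le C/n .
\end{equation}
Likewise $\E\norm{\delta_{(i)}-\delta_{(ik)}}_2^2\le C/n$, where $\delta_{(ik)}$
omits rows $i$ and $k$.

\emph{Step 1 (leverages).} Let $\tau=\tr M^{-1}$, which is bounded with
probability tending to one. The Hanson--Wright inequality, a union bound and
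$|\tr M_{(i)}^{-1}-\tau|\le\norm{M_{(i)}^{-1}}_{\rm op}$ give
$\max_i|q_i-\tau|=\op(1)$. The leverages $\omega_iq_i/(1+\omega_iq_i)$ sum to
$d-\tau$. Hence
\begin{equation}\label{eq:tau}
 \frac{\tau}{1+\tau}+\kappa\frac{\omega\tau}{1+\omega\tau}=\phi+\op(1).
\end{equation}
The left side is that of \eqref{eq:psi} evaluated at $1/(1+\tau)$. Its derivative
in $\psi$ is at most $-1$, so $1/(1+\tau)=\psi+\op(1)$. Therefore
$\nu_c=\sum_{i\le n}(1+q_i)^{-1}+\Op(1)=n\psi+\op(n)$.

\emph{Step 2 (a law of large numbers).} Let $S$ be the set of labelled rows or
the set of unlabelled rows. Let $\varphi_i=z_i^\top\delta_*$, or, in the labelled
case, $\varphi_i=r_i$. The vectors $u_i=\varphi_iz_i-\delta_*$ are centred and
satisfy $\E(u_i^\top x)^2\le C\norm x_2^2$. For $i\neq k$, integrating over row
$i$ or row $k$ shows that
\[
 \E(u_i^\top\delta_{(i)}\;u_k^\top\delta_{(k)})
 =\E\{u_i^\top(\delta_{(i)}-\delta_{(ik)})\;u_k^\top(\delta_{(k)}-\delta_{(ik)})\}
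 =O(1/n).
\]
So $\sum_{i\in S}u_i^\top\delta_{(i)}$ has second moment $O(n)$. With
$\chi=\delta_*^\top\hat\delta$, \eqref{eq:mom} now gives
$\sum_{i\in S}\varphi_iz_i^\top\delta_{(i)}=|S|\chi+\op(n)$.

\emph{Step 3 (the quadratic form).} The normal equations give
$\sum_i(z_i^\top\delta_*)\varrho_i=\chi=\Op(1)$. Insert \eqref{eq:loo}, replace
$q_i$ by $\tau$, and use Step~2. This yields
\[
 \frac{a^2-\chi}{1+\tau}-\kappa\frac{\omega\chi}{1+\omega\tau}=\op(1).
\]
Multiplying by $\tau$ and using \eqref{eq:tau}, we get
$\chi=a^2(1-\psi)/\phi+\op(1)$. The same substitution in
$r^\top QW_cr=\sum_{i\le n}r_i\varrho_i+\Op(1)$ gives
\begin{equation}\label{eq:quad}
 n^{-1}r^\top QW_cr=\psi\,\{\varsigma^2+a^2(\phi-1+\psi)/\phi\}+\op(1).
\end{equation}
For $c>0$ we have $H_0W_c=(I-W_c)/c$, so that
\[
 \tr(QW_cK)=\varsigma^2\nu_c+a^2\,\frac md\,\frac{\nu_0-\nu_c}{c}.
\]
Equation \eqref{eq:psi} can be rewritten as
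$c\psi(\phi-1+\psi)=(1+\kappa)\{\psi(0)-\psi\}$. By Step~1,
$n^{-1}\tr(QW_cK)$ therefore also equals the right side of \eqref{eq:quad}.

\emph{Step 4 (uniformity).} We have shown that
$F(c):=n^{-1}\{r^\top QW_cr-\tr(QW_cK)\}$ is $\op(1)$ for each $c>0$. The suprema
of $|F'|$ and $|F''|$ over $c\ge0$ are $\Op(1)$. Taking finite differences on a
grid shows that $F$ and $F'$ are $\op(1)$ uniformly on $[0,A]$. Finally,
$W_cW_{c'}=(cW_c-c'W_{c'})/(c-c')$, read as a derivative when $c=c'$. The error in
the second claim is thus $n$ times a divided difference of $cF(c)$, which is
uniformly $\op(n)$. Uniformity in the first claim holds because $\nu_c/n$ is
$1$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:var}]
(b) The moment conditions give $\norm f_\infty=\Op(n^{1/4})$ and
$\norm f_2^2/n=1+\op(1)$. Hence $\norm{\bar f-f}_2=\op(\sqrt n)$, and we may
replace $\bar f$ by $f$ in each $\xi_\theta$. Take a deterministic sequence $t$
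with $|t|\le C_0$, and put $r=\mu-tf$ and $c_t=(m/d)a_t^2/\sigma_t^2$. For large
$A$ we have $(c_t,t)\in\mathcal T$. In Lemma~\ref{lem:de},
$K=\sigma_t^2W_{c_t}^{-1}$. Therefore, uniformly in $c$,
\begin{equation}\label{eq:cross}
 n\,(B_cr)^\top B_{c_t}r=n\sigma_t^2/\nu_{c_t}+\op(1)=v(\sigma_t,a_t)+\op(1).
\end{equation}
Take $c=c_t$ and a minimising $t$, and apply Lemma~\ref{lem:xi} and
\eqref{eq:se}.

(a) If $b_D\neq0$, rescale it to unit norm, which leaves the procedure unchanged.
The minimiser is $t_*=b_D^\top\beta_D^\star$, and $|t_*|\le C_0$. If $b_D=0$, take
$t_*=0$. Put $r=\mu-t_*f$ and $\xi_*=B_{c_{t_*}}r$. The argument for (b) gives the
upper bound, and $n\norm{\xi_*}_2^2=v(\sigma,a_*)+\op(1)$.

Because $\beta_D^\star-t_*b_D$ is orthogonal to $b_D$, the vectors $r+f$ and $r-f$
have the same $(\varsigma,a)$ in Lemma~\ref{lem:de}. By polarisation,
$f^\top W_cQW_{c'}r=\op(n)$ uniformly. With \eqref{eq:cross}, this gives
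$n\,\xi_\theta^\top\xi_*=v(\sigma,a_*)+\op(1)$ uniformly over $\mathcal T$.
Integrate against $\pi$ and apply the Cauchy--Schwarz inequality. We obtain
$n\norm\xi_2^2\ge v(\sigma,a_*)-\op(1)$, and \eqref{eq:se} completes the proof.
\end{proof}

\subsection{Proofs for Section~\ref{sec:compare}}

Let $\mathbb T$ be the group of upper triangular $d\times d$ matrices with
positive diagonal. We use two classical facts.

The first is the Bartlett decomposition. An $m\times d$ standard Gaussian matrix
factors as $\bar Z=OR$, where $O$ has orthonormal columns and is independent of
$R\in\mathbb T$. The entries of $R$ are independent, with
$R_{ii}^2\sim\chi^2_{m-i+1}$ and $R_{ik}\sim N(0,1)$ for $k>i$.

The second is that $\mathbb T$ is solvable, hence amenable \citep{bm}. There are
thus probability measures $\Pi_k$ on $\mathbb T$ with the following property. If
$L\sim\Pi_k$, then for each fixed $R\in\mathbb T$ the total variation distance
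between the laws of $RL$ and $L$ tends to zero as $k\to\infty$.

\begin{lemma}[A prior that becomes Gaussian]\label{lem:prior}
If $m>d$, there is a random $d\times2$ matrix $T$, independent of $\bar Z$, such
that $T^\top T\preceq I_2$ and $RT$ has i.i.d.\ $N(0,1)$ entries.
\end{lemma}

\begin{proof}
Let $u_i\in\R^2$ consist of the first two coordinates of a uniform unit vector in
$\R^{m-i+1}$, independently over $i$ and of $\bar Z$. Define the rows of $T$ in
the order $i=d,\dots,1$ by
\[
 S_i=\sum_{k>i}t_kt_k^\top,\qquad t_i=(I-S_i)^{1/2}u_i .
\]
By induction,
$I-S_{i-1}=(I-S_i)^{1/2}(I-u_iu_i^\top)(I-S_i)^{1/2}\succeq0$. So the definition
makes sense, and $T^\top T=S_0\preceq I$.

Row $i$ of $RT$ is $R_{ii}t_i+\sum_{k>i}R_{ik}t_k$. Condition on the $u_k$ and the
rows of $R$ with index $k>i$, which determine the later rows of $RT$. Since
$R_{ii}u_i\sim N(0,I_2)$, the two summands are independent with laws
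$N(0,I-S_i)$ and $N(0,S_i)$. Row $i$ is therefore conditionally $N(0,I_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the coordinates outside $D\cup\{j\}$ to be independent standard normals.
They carry no information and will be ignored. Suppose first that
$D\ne\emptyset$. If $b_D\neq0$, change basis in the free block so that $b_D$ is
the first basis vector. Let the first free covariate be an independent standard
normal with true coefficient one. Subtracting it from $y$ leaves the same problem
with $b_D=0$ and $d-1$ in place of $d$. After a further translation of
$\beta_j^\star$, we may assume that $b=0$.

\emph{Step 1 (the prior).} Let $T=(T_1,T_2)$ be as in Lemma~\ref{lem:prior}. Let
$L\sim\Pi_k$ and $\vartheta\sim N(0,a_n/\sqrt n)$, with $T,L,\vartheta,\bar Z$
independent. Put $\gamma^2=(1-\eta_n)a_n^2m/d$, where $\eta_n\to0$ slowly, and set
\[
 \Sigma_Z=L^\top L,\quad \Gamma e_j=L^{-1}T_1,\quad \beta_j^\star=\vartheta,\quad
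 \beta_D^\star=L^{-1}\bigl\{-2\vartheta T_1+(\gamma^2-2\vartheta^2)_+^{1/2}T_2\bigr\}.
\]
The free block can be realised as $Z=\bar ZL$. We have
$\Sigma_{jj}=1+\norm{T_1}_2^2\le2$. Both error norms in the definition of
$\Theta_n$ are at most $4|\vartheta|+\gamma\norm{T_2}_2$, whatever $L$ is.

The variable $\norm{\bar ZT_2}_2^2=\norm{RT_2}_2^2$ is $\chi_d^2$. It is also
$\norm{T_2}_2^2$ times a $\chi^2_m$ variable. Hence
$\norm{T_2}_2^2=(d/m)\{1+\op(1)\}$. Moreover $\vartheta=\op(a_n)$, because
$\sqrt na_n\to\infty$. If $\eta_n\to0$ slowly enough, then with probability
tending to one $2\vartheta^2\le\gamma^2$ and the parameter lies in
$\Theta_n(a_n)$. Conditioning the prior on this event changes it by $o(1)$ in
total variation, uniformly in $k$.

\emph{Step 2 (the triangular factor is uninformative).} Observing $Z=O(RL)$ is
equivalent to observing $O$ and $RL$. Write $(g_1,g_2)=RT$. The $j$th covariate
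column and the response are
\[
 x=Og_1+Ve_j,\qquad
 y=\vartheta Jx+JO\bigl\{-2\vartheta g_1+(\gamma^2-2\vartheta^2)_+^{1/2}g_2\bigr\}
 +\varepsilon .
\]
Neither involves $L$. Condition on all variables except $L$, and use dominated
convergence. For $k=k_n$ large enough, the law of $(\vartheta,O,x,y,RL)$ is then
within $1/n$ in total variation of the law of $(\vartheta,O,x,y,L)$. In the
latter, the last component is independent of the others.

\emph{Step 3 (a Gaussian location model).} The vectors $g_1,g_2$ are independent
standard normals, independent of $(O,\vartheta)$. The pair $(O,x)$ is independent
of $\vartheta$. Given $(O,x,\vartheta)$, the vector $Og_1$ is $N(Hx/2,H/2)$, where
$H=OO^\top$. Thus, when $2\vartheta^2\le\gamma^2$,
\[
 y\mid O,x,\vartheta\ \sim\ N\bigl(\vartheta u,\ \sigma^2I+\gamma^2H_0\bigr),
 \qquad u=J(I-H)x .
\]
At a further cost of $o(1)$ in total variation, we use this law for all
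$\vartheta$. The posterior of $\vartheta$ is then Gaussian with precision
\[
 \mathcal I=\sigma^{-2}u^\top W_cu+\sqrt n/a_n,\qquad c=\gamma^2/\sigma^2 .
\]
Given $O$ we have $u\sim N(0,Q)$, so $u^\top W_cu=\nu_c+\Op(\sqrt n)$. By
Lemma~\ref{lem:de}, continuity of $\psi$ and $\sqrt n/a_n=o(n)$,
\[
 \mathcal I=s_n^{-2}\{1+\op(1)\}.
\]
If $D=\emptyset$, then $y=\vartheta Jx+\varepsilon$, and the same conclusion is
immediate.

\emph{Step 4 (conclusion).} Among sets of a given Lebesgue measure, the centred
interval has the largest Gaussian probability. The posterior probability of $I_n$
is therefore at most $2\Phi(|I_n|\sqrt{\mathcal I}/2)-1$. Since
$\sup_x|\Phi(\rho x)-\Phi(x)|\to0$ as $\rho\to1$, we may replace
$\sqrt{\mathcal I}$ by $1/s_n$ with an error $\op(1)$. Take expectations. All
quantities are bounded, so the approximations in Steps 1--3 contribute $o(1)$.
Bounding the two prior averages by the infimum and the supremum over
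$\Theta_n(a_n)$ gives \eqref{eq:lower}. The last assertion follows from Jensen's
inequality, as $\Phi$ is concave on $[0,\infty)$.
\end{proof}

\end{document}
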